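# A Short Proof that Loading a Layered Net is NP-Complete in the Real Number Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Zhang's theorem that loading a layered net of linear sum and linear threshold units, with fixed weights permitted, is *NP*-complete in the Blum-Shub-Smale model. First, we reduce *4-Feasibility* directly to loading a net with two inputs and one hidden layer. The task always has the same three stimuli, and correctness is read off from two identities. Second, we show that the same idea works without fixed weights, for a net of linear sum units with one hidden layer, two outputs and an unbounded number of inputs. Both results concern exact loading of a given architecture, which need not be fully connected.

## 1 Introduction

Judd [7] formulated learning as the *loading problem*, which asks whether a given network can memorize given examples, and showed it *NP*-complete in the Turing model. Blum, Shub and Smale [4] developed a theory of *NP*-completeness over the real numbers (the *BSS* model), with *4-Feasibility* as a complete problem.

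Zhang [9, Theorem 5] joined the two subjects by showing that loading a layered net of linear sum and linear threshold units is *NP*-complete in the *BSS* model. His reduction gives each term of a polynomial its own column of units and its own five inputs. Each occurrence of a variable becomes a separate weight, and further units and examples make the occurrences agree. The argument is a sketch built around a figure. To complete it, one must also check that the examples meant for one test do not violate the other tests.

Abrahamsen, Kleist and Miltzow [2] gave a full proof of the analogous theorem for $\exists\mathbb{R}$, the corresponding class in the Turing model. Their nets are linear, with one hidden layer, three outputs, data in $\{0,1\}$ and no fixed weights. They start from *ETR-INV*, the solvability problem for equations $x+y=z$ and $xy=1$, whose hardness is a separate theorem (see [1]). They pass through two intermediate problems, build subtraction, inversion and variable gadgets, and remove the fixed weights by a normalization argument. Bertschinger et al. [3] reduce *ETR-INV* to training fully connected ReLU nets. Miltzow's lecture notes [8] offer a short $\exists\mathbb{R}$-completeness proof as an application of the inversion technique. We have not examined the details of that proof, and compare only its starting point with ours.

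This paper proves Zhang's theorem with no intermediate problem and no conversion of products into inversions. One kind of output unit both copies a variable and multiplies by it, and one further unit checks a sum. All outputs are tested in the same way by the same three stimuli, so there is no interference between tests to rule out.

Several ingredients are borrowed. From [9] come the use of weights as variables, the probing of a weight through an edge of fixed weight 1, and the use of thresholds to force equalities. The inversion gadget of [2] also constrains one weight through two examples. Taking one unknown per monomial is a standard way to lower degree, and expressing a product as a proportion is the classical construction by similar triangles. The contribution is their arrangement in identity (2) below.

## 2 The Loading Problem over the Reals

We work in the setting of [9]. A unit with weight vector $w$ and incoming values $v$ forms the weighted sum $w\cdot v$. A *linear sum unit* emits this sum. A *linear threshold unit* emits 1 if the sum is nonnegative, and 0 otherwise.

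An *architecture* is a directed acyclic graph with designated inputs and outputs, together with a unit type for each non-input node. It may prescribe real *fixed weights* on some edges. The other weights are *adjustable*. The nets constructed below are layered in the strict sense that every edge goes from one layer to the next.

A *task* is a finite set of *items* $(\sigma,\rho)$, each a real *stimulus* vector paired with a real *response* vector. A choice of adjustable weights *loads* the task if the net maps every stimulus exactly to its response. The *loading problem* (loading problem 1 in [9]) is:

**Instance:** An architecture and a task.

**Question:** Does some choice of real adjustable weights load the task?

Throughout, *NP* and polynomial time refer to the *BSS* model over $\mathbb{R}$. We use one outside result, the same one that Zhang uses. By [4], the following problem, *4-Feasibility*, is *NP*-complete:

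**Instance:** A polynomial $f\in\mathbb{R}[X_1,\dots,X_n]$ of degree at most 4.

**Question:** Is there an $x\in\mathbb{R}^n$ with $f(x)=0$?

We may assume that $n$ is at least 1 and at most the size of the instance. Let $M$ be the set of all $O(n^4)$ monomials of degree at most 4, including the monomial 1. Collecting terms, we write

$$f=\sum_{m\in M}c_m\,m .$$

A *pair* $(m,i)$ always consists of a monomial $m$ of degree at most 3 and an index $1\le i\le n$. Every monomial in $M$ other than 1 equals $mX_i$ for some pair.

## 3 Complexity of Loading

### 3.1 Two-Input Net and 4-Feasibility

The reduction rests on the fact that $(b,x)$ is a multiple of $(a,1)$ exactly when $b=ax$.

**THEOREM 1.** The loading problem for layered nets of linear sum and linear threshold units, with fixed weights permitted, is *NP*-complete. It remains so for nets with two inputs and one hidden layer, and tasks with three items.

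**Proof:** The problem is in *NP*, since we can guess the weights and evaluate the net on each stimulus, unit by unit.

Given $f$, build a net with inputs $s$ and $t$. Its hidden layer consists of the linear sum units

$$H_m=a_m s+t\quad(m\in M),\qquad G_i=x_i t\quad(1\le i\le n),\qquad G_0=t. \tag{1}$$

Its outputs are threshold units. There is one for each pair $(m,i)$, with weighted sum

$$w_{m,i}H_m-H_{mX_i}-G_i+G_0\;=\;(w_{m,i}\,a_m-a_{mX_i})\,s+(w_{m,i}-x_i)\,t, \tag{2}$$

and one more, with weighted sum

$$\sum_{m\in M}c_mH_m-\Big(\sum_{m\in M}c_m\Big)G_0\;=\;\Big(\sum_{m\in M}c_ma_m\Big)s. \tag{3}$$

The adjustable weights are the $x_i$, the $w_{m,i}$, and the $a_m$ with $m\ne1$. We fix $a_1=1$, and fix all other weights as displayed. The task has the stimuli $(1,0)$, $(0,1)$ and $(-1,-1)$, each with the all-ones response. The net has $O(n^4)$ edges, and the instance is built in polynomial time.

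A form $\alpha s+\beta t$ is nonnegative on all three stimuli exactly when $\alpha=\beta=0$. By (2) and (3), the weights therefore load the task exactly when

$$w_{m,i}=x_i\ \text{ and }\ a_{mX_i}=x_i\,a_m\ \text{ for all pairs }(m,i),\qquad \sum_{m\in M}c_ma_m=0. \tag{4}$$

Since $a_1=1$, induction on degree shows that the equations $a_{mX_i}=x_ia_m$ hold exactly when $a_m=m(x)$ for every $m\in M$. The last equation then reads $f(x)=0$. So every loading gives a zero $x$ of $f$. Conversely, every zero $x$ gives a loading, by setting $a_m=m(x)$ and $w_{m,i}=x_i$. □

This completes the proof of Zhang's theorem. The zero of $f$ appears among the weights, so the construction also reduces finding a zero to finding a loading (loading problem 2 in [9]). If the outputs are made linear sum units, the two stimuli $(1,0)$ and $(0,1)$ with zero responses already give (4).

### 3.2 Two-Output Net without Fixed Weights

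The next result is not needed for Theorem 1. It shows that the method does not depend on fixed weights, which [9] permits and [2] does not.

**THEOREM 2.** The loading problem is *NP*-complete for nets of linear sum units with one hidden layer, two outputs and no fixed weights, when the numbers of inputs and items are unrestricted.

**Proof:** Membership in *NP* is as before. For each pair $(m,i)$, take a hidden unit with two inputs of its own, and connect it to both outputs. Each output is a linear form in the inputs. The coefficients of the unit's two inputs in the two outputs form a $2\times2$ block $B_{m,i}$, with one row per output. This block is the column of the unit's outgoing weights times the row of its incoming weights. Hence the blocks range, independently, over exactly the singular $2\times2$ matrices.

We require that, for some reals $a_m$ and $x_i$,

$$B_{m,i}=\begin{pmatrix}a_m&a_{mX_i}\\ 1&x_i\end{pmatrix}\ \text{ for all pairs},\qquad a_1=1,\qquad \sum_{m\in M}c_ma_m=0. \tag{5}$$

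Such a block is singular exactly when $a_{mX_i}=x_ia_m$. As in Theorem 1, weights satisfying (5) therefore exist exactly when $f$ has a zero.

It remains to express (5) by a task. Condition (5) says that certain entries equal 1, that entries with the same name are equal, and that $\sum c_ma_m=0$, where each $a_m$ is read from one chosen entry of that name. These are polynomially many linear equations, and each involves the coefficients of only one output. Thus each has the form "output $k$ takes the value $b$ on the stimulus $\sigma$."

An item must prescribe the other output as well, so we free that output by the device of [2, Section 3.2.4]. For each equation, add a new input, joined through a new hidden unit to the other output only. Add an item whose stimulus is $\sigma$ on the original inputs, 1 on this new input and 0 on all other new inputs. Its response is $b$ at output $k$ and 0 at the other output.

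This item forces its equation. Conversely, if the equation holds, the two new weights can be chosen to bring the other output to 0, and they affect no other item. So the task can be loaded exactly when (5) can be satisfied. The construction takes polynomial time. □

Theorem 2 uses two outputs where [2] uses three, but its data are not confined to $\{0,1\}$. Brand, Ganian and Rocton [5] mention two-output linear nets as a case left open by earlier work in the Turing model.

## 4 Conclusions

Zhang's theorem follows from the completeness of *4-Feasibility* and the identities (2) and (3). In (2), the coefficient of $t$ copies a variable into a weight, and the coefficient of $s$ checks a product. This one unit replaces the columns, the separate equality tests and the growing set of examples in [9]. Because it multiplies arbitrary reals, including zero, the passage through inversion equations in [2] is also unnecessary.

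Both reductions choose the architecture and demand exact agreement with the task. They say nothing about approximate learning. For fully connected nets and for other activation functions, see [3] and [6].
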